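# Binding State Constraints and Nonexistence of Optimal Discrete Boundary Controls for Parabolic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study semilinear parabolic equations with smooth data, an additive boundary control taking finitely many values, and a pointwise upper bound on the state. The bound is a supersolution for the least control, strictly so on the boundary, and it satisfies a nondegeneracy condition. This condition holds for a generic smooth bound. It also holds for constant bounds, for the heat equation with an autonomous boundary law on a connected analytic boundary. We prove that, for every extremal of the relaxed problem, the support of the state multiplier is the closure of an open part of the lateral boundary on which the mean control takes no admissible value. Hence, whenever an ordinary optimal control exists, Pontryagin's principle holds in qualified form with a zero state multiplier. No optimal control exists at a level of the bound where the value function has a nonzero derivative. For a control cost depending on time, the Hölder exponent $1/2$ is critical: these results hold above it, while below it an arbitrarily small perturbation restores existence.

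**Keywords.** Optimal control, discrete boundary controls, semilinear parabolic equations, state constraints, Pontryagin's minimum principle, relaxation, monotonicity formula.

## 1 Introduction.

We consider the parabolic system

$$y_t+Ay+f(x,t,y)=0\ \text{ in } Q,\qquad \partial_n y+g(s,t,y)=v\ \text{ on }\Sigma,\qquad y(0)=y_0\ \text{ in }\Omega. \tag{1}$$

Here $\Omega\subset\mathbb R^N$ has boundary $\Gamma$, $Q=\Omega\times]0,T[$, $\Sigma=\Gamma\times]0,T[$, and $\partial_n$ is the conormal derivative of the elliptic operator $A$. The control takes finitely many values, as for a heater which is on or off at each point of the boundary, and the state is bounded from above:

$$v\in K=\{0=v_0<v_1<\dots<v_m\}\ \text{ a.e. on }\Sigma,\qquad y\le\psi\ \text{ on }\overline Q. \tag{2}$$

The problem is

$$(P)\qquad \inf\{J(y,v)\mid (y,v)\text{ satisfies (1), (2)}\},$$

with

$$J(y,v)=\int_QF(x,t,y)\,dxdt+\int_\Sigma\big(G(s,t,y)+c(s,t,v)\big)\,dsdt+\int_\Omega L(x,y(T))\,dx. \tag{3}$$

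Pontryagin's principles for state-constrained parabolic problems were established by Hu and Yong [18], Casas [7], and Raymond and Zidani [23]. One of their merits is that the control set need not be convex. They provide a number $\nu\ge0$, a measure $\mu$ carried by the contact set $\{y=\psi\}$, and an adjoint state. Two questions are left aside in [23]. The first is the existence of an optimal control, which is taken as a hypothesis. The second is to decide when the problem is strongly stable; this assumption, which goes back to [3], allows one to take $\nu=1$.

Without state constraints, existence can often be recovered by solving the convexified problem and proving that its solution is bang-bang (see [15], and [9] for the possible complexity of the switching). With state constraints, the generalized bang-bang principle [24] gives an alternative between activity of the control constraint and activity of the state constraint. It leaves open the possibility that the contact set is negligible, so that the relaxed solution is an ordinary control although $\mu\neq0$. Relaxation and rounding methods for mixed-integer problems [16] approximate the infimum without deciding whether it is attained.

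For ordinary differential equations, such questions belong to the classical theory of touch points and boundary arcs [17]. We know of no counterpart for boundary control in dimension $N\ge2$, where the contact set is a priori an arbitrary closed set. The closest results on $\mu$ are the regularity theorems of [8], [10], which concern distributed controls with a quadratic cost.

We settle the question for smooth data, when the control $v=0$ suffices to respect the bound and the bound is nondegenerate (assumptions (A4) and (A5) below). We show that a nonzero multiplier forces the relaxed control to leave $K$ on open sets, whose union is dense in the support of $\mu$. Thus the existence hypothesis of [23] by itself implies $\nu>0$ and $\mu=0$. For linear equations with a cost convex in the state, $(P)$ has a solution only if the state constraint does not change the infimum. Strong stability also holds in our setting. The regularity of the control cost is essential: for a rough cost, ordinary solutions with $\mu\ne0$ do occur.

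The main step is to determine the sign of the switching functions near $\mu$-almost every point. Their positive and negative parts are both subsolutions. By a two-phase monotonicity estimate, they cannot both be large at a point where $\mu$ has infinite density. This estimate is adapted from those of Alt, Caffarelli and Friedman [1] and of [4], [5], [6]. We conclude with a barrier which is classical for thin obstacle problems and slit domains [2], [11].

The results are stated in Section 2. Section 3 deals with the state and adjoint equations, and Section 4 with the sign of the switching functions. The theorems are proved in Section 5.

## 2 Assumptions and main results.

The set $\Omega\subset\mathbb R^N$, $N\ge2$, is bounded, open, connected and of class $C^\infty$, and $y_0\in C(\overline\Omega)$. The operator $Ay=-\sum_{i,j}D_i(a_{ij}(x)D_jy)$ is uniformly elliptic, with symmetric coefficients in $C^\infty(\overline\Omega)$. For $X=(x,t)$ and $X'=(x',t')$ we set

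$$\varrho(X,X')=|x-x'|+|t-t'|^{1/2},\qquad \Delta_r(X)=\{X'\in\overline\Sigma\mid\varrho(X,X')<r\}.$$

We write $U^\pm=\max(\pm U,0)$.

### 2.1 Assumptions.

**(A1)** The functions $f$ and $g$ are of class $C^\infty$ on $\overline Q\times\mathbb R$ and $\overline\Sigma\times\mathbb R$, and $f'_y$, $g'_y$ are bounded from below.

**(A2)** The functions $F$, $G$, $L$ are of class $C^\infty$ on $\overline Q\times\mathbb R$, $\overline\Sigma\times\mathbb R$, $\overline\Omega\times\mathbb R$.

**(A3)** The functions $c_j=c(\cdot,v_j)$ belong to $C^{1+\alpha,(1+\alpha)/2}(\overline\Sigma)$ for some $\alpha\in]0,1[$.

**(A4)** The bound $\psi$ belongs to $C^\infty(\overline Q)$, and

$$\psi_t+A\psi+f(\cdot,\psi)\ge0\ \text{ in }Q,\qquad \partial_n\psi+g(\cdot,\psi)>0\ \text{ on }\overline\Sigma,\qquad \psi(0)>y_0\ \text{ on }\overline\Omega. \tag{4}$$

Under (A4), contact can occur only on the lateral boundary. Problems with interior contact are not treated here.

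### 2.2 Relaxed controls and nondegeneracy assumption.

A *relaxed control* is a measurable mapping $\lambda=(\lambda_0,\dots,\lambda_m)$ on $\Sigma$ with $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. Its *mean* is $u=\sum_j\lambda_jv_j$, and its state is the solution of (1) with $v$ replaced by $u$. Its cost $J(\lambda)$ is given by (3), with $c$ replaced by $\sum_j\lambda_jc_j$. It is *feasible* if $y\le\psi$. Ordinary controls are those for which every $\lambda_j$ takes only the values $0$ and $1$.

If $u$ is constant near a point $X\in\Sigma$, then $y$ is of class $C^\infty$ near $X$. We say that $\psi$ is *degenerate* if there are a feasible relaxed control and a point $X\in\Sigma$ such that $u$ is equal to one of the $v_j$ near $X$, and $(\psi-y)|_\Sigma$ vanishes to infinite order at $X$. This notion does not involve the cost.

**(A5)** The bound $\psi$ is not degenerate.

**Proposition 2.1** *Suppose that (A1) holds.*

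*(i) For all $\psi$ in a residual subset of $C^\infty(\overline Q)$, the bound $\psi+\gamma$ satisfies (A5) for every $\gamma\in\mathbb R$.*

*(ii) Let $A=-\Delta$, $f=0$, $g=g(y)$, and let $\Gamma$ be connected and real analytic. Then every constant $\gamma>\max y_0$ with $g(\gamma)>0$ satisfies (A4) and (A5).*

### 2.3 Statement of the main results.

A feasible relaxed control is an *extremal* if there are $\nu\ge0$ and a nonnegative Radon measure $\mu$ carried by $\{y=\psi\}$, with $(\nu,\mu)\ne0$, such that the weak solution of

$$\begin{aligned}-p_t+Ap+f'_y(\cdot,y)p&=\nu F'_y(\cdot,y)+\mu|_Q&&\text{in }Q,\\ \partial_np+g'_y(\cdot,y)p&=\nu G'_y(\cdot,y)+\mu|_\Sigma&&\text{on }\Sigma,\\ p(T)&=\nu L'_y(\cdot,y(T))+\mu|_{\overline\Omega\times\{T\}}&&\text{on }\overline\Omega\end{aligned}\tag{5}$$

satisfies, almost everywhere on $\Sigma$,

$$\lambda_j>0\quad\Longrightarrow\quad \nu c_j+pv_j=\min_i(\nu c_i+pv_i). \tag{6}$$

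By [23, Theorem 2.1], every solution of $(P)$ is an extremal.

**Theorem 2.1** *Suppose that (A1)–(A5) hold. Let $\lambda$ be an extremal, with mean $u$ and any associated multipliers $(\nu,\mu)$. Then $\nu>0$. Moreover, there is an open, possibly empty, subset $\Sigma_s$ of $\Sigma$ such that*

$$\operatorname{supp}\mu=\overline{\Sigma_s},\qquad u\text{ is continuous on }\Sigma_s,\qquad u(X)\notin K\ \text{ for every }X\in\Sigma_s .$$

**Theorem 2.2** *Suppose that (A1)–(A5) hold.*

*(i) If an ordinary control is an extremal, in particular if it solves $(P)$, then $\nu>0$ and $\mu=0$ for every choice of multipliers.*

*(ii) Let $f,g$ be affine in $y$ and $F,G,L$ convex in $y$. Then $(P)$ has a solution if and only if some solution of the problem without state constraint satisfies $y\le\psi$.*

For semilinear equations, nonexistence is expressed through the value function. Let $(P_\gamma)$ be the problem with bound $\psi+\gamma$, and set $\mathcal V(\gamma)=\inf(P_\gamma)$.

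**Theorem 2.3** *Suppose that (A1)–(A3) hold, and that $\psi+\gamma$ satisfies (A4) for every $\gamma$ in an open interval $I$.*

*(i) The function $\mathcal V$ is locally Lipschitz on $I$. In particular, $(P_\gamma)$ is strongly stable for every $\gamma\in I$.*

*(ii) Suppose also that $\psi+\gamma$ satisfies (A5) for every $\gamma\in I$. If $\gamma\in I$ and $(P_\gamma)$ has a solution, then the left derivative of $\mathcal V$ at $\gamma$ is zero. Consequently, if $\gamma_1<\gamma_2$ belong to $I$ and $\mathcal V(\gamma_1)>\mathcal V(\gamma_2)$, then $(P_\gamma)$ has no solution for $\gamma$ in a subset of positive measure of $]\gamma_1,\gamma_2[$.*

For a cost $c=R(t)v$, assumption (A3) means that $R$ is Hölder continuous with an exponent greater than $1/2$. We call $R\in C([0,T])$ *rough* if, for some $\beta\in]0,1/2[$, there is no set of positive measure on which $R$ is $\beta$-Hölder.

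**Theorem 2.4** *Suppose that (A1)–(A4) hold, and replace $c$ by $c+R(t)v$, with $R$ rough. Then every optimal relaxed control is ordinary, and $(P)$ has a solution. For every $\beta_0\in]0,1/2[$, there are rough functions of arbitrarily small norm in $C^{\beta_0}([0,T])$.*

We do not decide the case of the exponent $1/2$.

**Example 2.1.** Let $\Omega$ be a ball, $A=-\Delta$, $f=0$, $y_0=0$, and impose $y\le\gamma$ with $\gamma>0$. The radiation law $\partial_ny+y^4=v$ is that of [23, Example 2.3]. The states are nonnegative, so $g$ may be modified for $y<-1$ to satisfy (A1). Theorems 2.1, 2.2(i) and 2.3 then apply for every finite $K$ as in (2), every $\gamma>0$, and every cost satisfying (A2), (A3).

**Example 2.2.** In the same setting take $g(y)=y$, $F=-y$ and $G=L=c=0$. Let $\gamma$ be less than the maximum of the state of $v\equiv v_m$. The constraint increases the infimum, so $(P)$ has no solution. Now add a small rough cost $R(t)v$. A solution exists by Theorem 2.4, and the constraint still increases the infimum. By the convexity argument in the proof of Theorem 2.2(ii), its multiplier $\mu$ is nonzero.

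## 3 State equation and adjoint equation.

We use the standard local estimates for parabolic equations with conormal or Dirichlet conditions [21]: Caccioppoli's inequality and local boundedness for subsolutions, and Hölder and Schauder estimates for solutions.

### 3.1 State equation.

Each relaxed control has a unique state in $W(0,T)\cap C(\overline Q)$, which is Hölder continuous for $t>0$ [23, Section 3.1]. The states form a bounded equicontinuous family. Hence the state, in $C(\overline Q)$, and the cost depend continuously on $\lambda$ for the weak star topology. By Lyapunov's theorem, as in [23, Lemma 4.1], ordinary controls are weakly star dense among relaxed controls.

For a feasible control we set $w=\psi-y\ge0$. By (4), there are $M,\delta>0$ such that

$$w_t+Aw\ge-Mw\ \text{ in }Q,\qquad \partial_nw\ge\delta-u-Mw\ \text{ on }\Sigma,\qquad w(0)>0. \tag{7}$$

The strong maximum principle gives $w>0$ in $\Omega\times[0,T]$. The contact set is therefore a compact subset of $\Gamma\times]0,T]$.

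### 3.2 Adjoint equation.

In this subsection we assume (A1), (A2), (A4), and only that the $c_j$ are bounded. We fix an extremal, set $a=f'_y(\cdot,y)$ and $b=g'_y(\cdot,y)$, and enlarge $M$ so that $|a|,|b|\le M$.

Write $p=p_0+\pi$, where $p_0$ solves (5) without $\mu$. Then $p_0\in C(\overline Q)$ and $|p_0|\le C\nu$. By [23, Theorem 3.2],

$$\int_Q\pi\,(z_t+Az+az)+\int_\Sigma\pi\,(\partial_nz+bz)=\int z\,d\mu \tag{8}$$

whenever $z\in W(0,T)\cap C(\overline Q)$, $z(0)=0$, and $z_t+Az$ and $\partial_nz$ are bounded.

We choose the representative $\pi(X)=\int\mathcal G(X,X')\,d\mu(X')$, called the *potential* of $\mu$, where $\mathcal G$ is the Green function. The function $\mathcal G$ vanishes for $t'\le t$ and is continuous off the diagonal. By comparison with the classical case $a=b=-M$ [19], it has a Gaussian upper bound, so that

$$0\le\mathcal G(X,X')\le C\varrho(X,X')^{-N}. \tag{9}$$

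Thus $p$ is lower semicontinuous on $\overline Q$, and continuous off $\operatorname{supp}\mu$.

**Lemma 3.1** *We have $0\le\pi\le C\nu$ on $\overline Q$. In particular, $\nu>0$.*

**Proof.** On $\{u>0\}$, some $v_j>0$ attains the minimum in (6). Comparing it with $v_0=0$ gives $p\le C\nu$, and hence $\pi\le C\nu$, almost everywhere on this set.

Let $\xi$ be measurable on $Q$, with $0\le\xi\le1$, and let $z_k$ solve

$$z_t+Az+az=\xi,\qquad \partial_nz+(b+ku)z=0,\qquad z(0)=0 .$$

Then $0\le z_k\le C_0$, with $C_0$ independent of $k$. Let $d\ge0$ solve $Ad=1$ in $\Omega$, $d=0$ on $\Gamma$. Choose $\eta>0$ with $\eta|\partial_nd|\le\delta/4$, and set $W=e^{2Mt}(w+\eta d+1/k)$. By (7), for $k\ge4M/\delta$,

$$W_t+AW+aW\ge\eta,\qquad \partial_nW+(b+ku)W\ge e^{2Mt}(\delta/2-2Mw).$$

Take $\Lambda=\max(1/\eta,\,4MC_0/\delta)$. On $\{z_k>\Lambda W\}$ we have $w\le\delta/(4M)$. Testing with $(z_k-\Lambda W)^+$ and using Gronwall's lemma, we obtain $z_k\le\Lambda W$. In particular, $z_k\le C/k$ on $\operatorname{supp}\mu$.

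For $k_1$ and then $k_2$ large, the function $\omega=e^{k_2(T-t)-k_1d}$ satisfies $-\omega_t+A\omega+a\omega\ge0$ and $\partial_n\omega+b\omega\ge0$. Testing the equation of $z_k$ with $\omega$ gives $\int_\Sigma kuz_k\le C\int_Q\xi$. By (8),

$$\int_Q\pi\xi=\int z_k\,d\mu+\int_\Sigma kuz_k\pi\le \frac Ck+C\nu\int_Q\xi .$$

Letting $k\to\infty$ gives the bound almost everywhere, and lower semicontinuity gives it everywhere. If $\nu=0$, then $\pi=0$, and $\mu=0$ by (8). This is excluded. $\square$

A bounded potential belongs to $L^2(0,T;H^1(\Omega))$, with a norm controlled by its supremum and by the mass of the measure. This follows by approximating the measure by bounded functions and testing with a truncation of the solution.

**Lemma 3.2** *We have*

$$\iint\varrho(X,X')^{-N}\,d\mu(X)\,d\mu(X')<\infty. \tag{10}$$

*The measure $\mu$ charges neither $\Gamma\times\{T\}$ nor any smooth hypersurface of $\Sigma$. There are increasing compact sets $S_k$ of union of full $\mu$-measure, such that the potentials $\pi_k$ of $\mu|_{S_k}$ are continuous on $\overline Q$.*

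**Proof.** Let $r$ be small, and let $\Delta_{2r}(X)$ meet $\operatorname{supp}\mu$. Test the equation of $\pi$ with a product $\eta(t)\zeta(x)$, supported at distance $O(r)$ from $X$, nonnegative on $\overline\Sigma$, equal to $1$ on $\Delta_{2r}(X)$, and such that

$$|\eta|+r^2|\eta'|+|\zeta|+r|\nabla\zeta|\le C,\qquad \int_\Omega\zeta=0 .$$

The last condition is obtained by subtracting a bump function supported inside $\Omega$. It allows us to estimate the term containing $\eta'$ by Poincaré's inequality. Since $\pi$ is bounded, we get

$$\mu(\Delta_{2r}(X))\le\frac Cr\int_{\Delta_{Cr}(X)}I_r+Cr^{N+1},\qquad I_r(s,t)=\int_0^{Cr}|\nabla\pi(s-\ell n(s),t)|\,d\ell,$$

where $n$ is the outward normal. Therefore

$$\int\mu(\Delta_r(X))\,d\mu(X)\le Cr^{-N-1}\int_\Sigma\mu(\Delta_{2r}(X))^2\,dX\le Cr^{N-1}\int_\Sigma I_r^2+Cr^{N+1}.$$

Multiply by $r^{-N-1}$ and integrate in $r$. Hardy's inequality bounds the result by $C(1+\int_Q|\nabla\pi|^2)$. This proves (10).

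A compact subset $S$ of a hypersurface, or of $\Gamma\times\{T\}$, can be partitioned into $O(r^{-N})$ sets of $\varrho$-diameter less than $r$. By the Cauchy–Schwarz inequality, $\int\mu(\Delta_r(X))\,d\mu(X)\ge C^{-1}r^N\mu(S)^2$. Hence (10) forces $\mu(S)=0$.

The last assertion is a classical argument of potential theory [20]. By (10) and Egorov's theorem, we can choose $S_k$ so that

$$\int_{\Delta_r(X)}\varrho(X,\cdot)^{-N}\,d\mu|_{S_k}\longrightarrow0\qquad(r\to0)$$

uniformly for $X\in S_k$. If $X\in\overline Q$ and $X^*$ is a nearest point of $S_k$, then $\varrho(X^*,X')\le2\varrho(X,X')$ for all $X'\in S_k$. The convergence is thus uniform on $\overline Q$. With (9), this gives the continuity of $\pi_k$. $\square$

## 4 Sign of the switching functions.

Let $\mathcal O$ be a relatively open subset of $\overline\Omega\times]0,T[$, and let $O=\mathcal O\cap\Sigma$. Let $\varphi$ be bounded, let $b$ and $h$ be Hölder continuous on $O$, and let $\mu$ be any nonnegative Radon measure on $O$. We consider a bounded weak solution $U$, with $\nabla U\in L^2$, of

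$$\mathcal LU:=U_t+AU=\varphi\ \text{ in }\mathcal O\cap Q,\qquad \mathcal BU:=\partial_nU+bU=h-\mu\ \text{ on }O. \tag{11}$$

Off $\operatorname{supp}\mu$, both $U$ and $\nabla U$ are continuous up to $O$.

We say that $U$ has *property (S)* if, on every open subset of $\mathcal O$ and for every smooth function $\Phi$ which is nonnegative on the corresponding part of $O$, we have in the weak sense

$$\mathcal L(U+\Phi)^-\le(\varphi+\mathcal L\Phi)^-,\qquad \mathcal B(U+\Phi)^-\le(h+\mathcal B\Phi)^- . \tag{12}$$

**Lemma 4.1** *If $U$ is continuous and $U\ge0$ on $\operatorname{supp}\mu$, then $U$ has property (S). For fixed $b$ and $h$, property (S) is preserved when $U_k\to U$ and $\varphi_k\to\varphi$ boundedly almost everywhere, with $\nabla U_k$ bounded in $L^2$.*

**Proof.** For $\varepsilon>0$, the support of $(U+\Phi+\varepsilon)^-$ does not meet $\operatorname{supp}\mu$. Apply Kato's inequality off $\operatorname{supp}\mu$, and let $\varepsilon\to0$. In the second assertion, $(U_k+\Phi)^-$ converges strongly in $L^2_{loc}$, together with its trace, and its gradient converges weakly. We can thus pass to the limit in (12). $\square$

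**Theorem 4.1** *Let $U$ satisfy (11) and have property (S). Then $\mu$-almost every point has a neighborhood $O'$ in $O$ such that $U>0$ on $O'\setminus\operatorname{supp}\mu$.*

We use the Gaussian form of the Friedland–Hayman inequality [14], due to Beckner, Kenig and Pipher (see [6], and [12] for the symmetrization which reduces it to half-spaces). Set $E_\tau(x)=(4\pi\tau)^{-N/2}e^{-|x|^2/4\tau}$. Let $q_\pm\in H^1(\mathbb R^N)$ have compact support and satisfy $q_+q_-=0$. With $H_\pm=\int q_\pm^2E_\tau$ and $D_\pm=\int|\nabla q_\pm|^2E_\tau$, the inequality reads

$$D_+H_-+D_-H_+\ge H_+H_-/\tau . \tag{13}$$

By even reflection, it also holds for integrals over $\{x_N>0\}$.

**Proof of Theorem 4.1.** By the differentiation theorem for measures, $\mu$-almost every $X$ has one of the following properties:

(a) $\limsup_{r\to0}r^{-N-1}\mu(\Delta_r(X))=\infty$;

(b) $X$ is a Lebesgue point of the absolutely continuous part of $\mu$, with positive density, and the singular part has density zero at $X$.

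We fix such a point and proceed in five steps.

*Step 1. Normalization.* We flatten $\Gamma$ by a smooth map with constant Jacobian, and compose it with a linear map. We may then suppose that $X=0$, that $\Omega$ is locally $\{x_N>0\}$, and that $A=-\operatorname{div}(\mathsf A\nabla\,\cdot)$ with $\mathsf A(0)=I$. We write $x=(x',x_N)$ and

$$\Pi=\{x_N=0\},\qquad \mathcal C_r=\{|x|<r,\ x_N>0,\ |t|<r^2\},$$

and we work in a fixed $\mathcal C_{r_0}$.

Replacing $U$ by $U+h(0)x_N$ changes neither the trace of $U$ nor property (S). So we may suppose that $|h|\le C(|x|+|t|^{1/2})^\alpha$, for some $\alpha\in]0,1/2]$. Both $q=U^+$ and $q=U^-$ satisfy

$$\mathcal Lq\le C,\qquad \mathcal Bq\le|h| . \tag{14}$$

For $U^+$ this follows from $\mu\ge0$, and for $U^-$ from (12).

Let $n(r)$ be the square root of the mean of $U^2$ over $\mathcal C_r$. We apply local boundedness and Caccioppoli's inequality to $U^\pm$, and then test (11) with a cutoff function. This gives

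$$\sup_{\mathcal C_{r/2}}|U|\le C\big(n(r)+r^{1+\alpha}\big),\qquad \mu(\overline{\mathcal C_{r/4}})\le Cr^N\big(n(r)+r^{1+\alpha}\big). \tag{15}$$

*Step 2. A two-phase inequality.* Let $\zeta$ be a cutoff function equal to $1$ on $B_1$ and supported in $B_2$. Put $\zeta_\tau(x)=\zeta(\tau^{-2/5}x)$ and $q_\pm=\zeta_\tau U^\pm(\cdot,-\tau)$. Define $H_\pm(\tau)$ and $D_\pm(\tau)$ as in (13), with integrals over the half-space. The functions $H_\pm$ are continuous, because $U$ is bounded and continuous for $x_N>0$.

Test (14) with $U^\pm\zeta_\tau^2E_\tau$, and omit the subscript $\pm$. The terms containing a derivative of $\zeta_\tau$ can be written without derivatives of $U$. They are $O(\tau)$, since $E_\tau$ is exponentially small on their support. Using $\partial_\tau E_\tau=\Delta E_\tau$, and $\partial_NE_\tau=0$ on $\Pi$, we obtain in the sense of distributions

$$H'\ge2\int(\mathsf A\nabla q\cdot\nabla q)E_\tau+2\int q\,(\mathsf A-I)\nabla q\cdot\nabla E_\tau-C\int qE_\tau-C\int_\Pi(|h|q+q^2)E_\tau-C\tau .$$

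On the support of $q$ we have $|\mathsf A-I|\le C\tau^{2/5}$, $|\nabla E_\tau|\le C\tau^{-3/5}E_\tau$ and $|h|\le C\tau^{2\alpha/5}$. The second integral is therefore bounded by $C\tau^{3/10}(D+H/\tau)$, and the third by $C\sqrt H$. Integration in $x_N$ gives

$$\int_\Pi qE_\tau\le C\big(\sqrt D+\sqrt{H/\tau}\big),\qquad \int_\Pi q^2E_\tau\le C\big(\sqrt{DH}+\tau^{-3/5}H\big).$$

With $\varepsilon=2\alpha/5$, it follows that

$$H'\ge(2-C\tau^\varepsilon)D-C\tau^\varepsilon(1+H/\tau)$$

on some interval $]0,\tau_*]$. By (13),

$$(H_+H_-)'\ge(2-C\tau^\varepsilon)\frac{H_+H_-}\tau-C\tau^\varepsilon(H_++H_-).$$

Integrating, we get

$$\frac{H_+(\tau)H_-(\tau)}{\tau^2}\le C+C\int_\tau^{\tau_*}\sigma^{\varepsilon-2}\big(H_+(\sigma)+H_-(\sigma)\big)\,d\sigma . \tag{16}$$

*Step 3. Blow-up.* We distinguish two cases.

In the first case, $n(r)/r$ is unbounded. We choose $r_j\to0$ such that $M_j:=n(r_j)/r_j$ is the maximum of $n(r)/r$ on $[r_j,r_0]$, and $M_j\to\infty$.

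In the second case, $n(r)/r$ is bounded. By (15), property (a) fails. So (b) holds, and $n(r)/r$ is also bounded away from zero. We choose $r_j\to0$ such that $M_j:=n(r_j)/r_j$ has a positive limit.

In both cases, (15) gives

$$\sup_{\mathcal C_r}|U|\le CM_jr\qquad\text{for } r_j\le r\le r_0/2 . \tag{17}$$

Set $V_j(x,t)=U(r_jx,r_j^2t)/(r_jM_j)$. The rescaled matrices tend to $I$, and the rescaled functions $\varphi$, $h$, $b$ tend to zero, locally uniformly. By (14) and (17), $V_j$ is locally bounded and $\nabla V_j$ is bounded in $L^2_{loc}$, up to $\Pi$. A subsequence converges to a function $V$, locally uniformly in $\{x_N>0\}$, and hence in $L^2_{loc}$ up to $\Pi$. The limit has the following properties:

- it is not identically zero, and $|V|\le C(1+|x|+|t|^{1/2})$;
- it is caloric for $x_N>0$;
- the even extensions of $V$, $V^+$ and $V^-$ are subcaloric in $\mathbb R^{N+1}$.

By the maximum principle, if $V^+$ or $V^-$ is nonzero at some time, it is nonzero at every earlier time.

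*Step 4. The limit is nonnegative.* In the second case, the rescaled measures tend to $\Theta\,dx'dt$ with $\Theta>0$. The even extension of $V-\Theta x_N$ is caloric and has linear growth. Thus $V=\Theta x_N+\ell(x')$ with $\ell$ affine. Near a point of $\Pi$ where $\ell<0$, the function $V^-=-\Theta|x_N|-\ell$ would not be subcaloric. Hence $V\ge0$.

In the first case, suppose that both $V^+$ and $V^-$ are nonzero. Then both are nonzero at some time $-\tau_0<0$. For $\tau=\tau_0r_j^2$ and $j$ large, the left-hand side of (16) is at least $C^{-1}M_j^4$. By (17), we have $H_\pm(\sigma)\le CM_j^2\sigma$ for $\tau_0r_j^2\le\sigma\le\tau_*$. The right-hand side of (16) is therefore at most $C(1+M_j^2)$. This contradicts $M_j\to\infty$.

It remains to exclude $V\le0$. In that situation $V=-V^-$ is caloric in $\mathbb R^{N+1}$, has linear growth and has one sign. So it is a negative constant $-\kappa$. Local boundedness, applied to $(V_j+\kappa/2)^+$, shows that $V_j\le-\kappa/4$ on $\mathcal C_{1/2}$ for large $j$. Thus $U^-=-U$ near the origin, and (11), (12) give $\mu\le h^+dx'dt$ there. Since $h(0)=0$, this contradicts both (a) and (b).

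Therefore $V\ge0$. The strong maximum principle gives $V>0$ for $x_N>0$ at all times. Local boundedness gives $V_j^-\to0$ locally uniformly up to $\Pi$.

*Step 5. A barrier.* Fix $\eta>0$ with $(N+1)\eta^2+\eta\le1/2$. Let $2\kappa>0$ be the minimum of $V$ on $\{|x'|\le2,\ x_N=\eta,\ |t|\le2\}$. For $|x_0'|\le1$ and $|t_0|\le1$, consider

$$\Phi=|x'-x_0'|^2+(t_0-t)-(N+1)x_N^2-x_N$$

on the set

$$\mathcal R=\{|x'-x_0'|<1,\ 0\le x_N<\eta,\ t_0-1<t<t_0\}.$$

We have $\Phi_t-\Delta\Phi=3$. On $\Pi\cap\mathcal R$ we have $\Phi\ge0$ and $-\partial_N\Phi=1$. By (12), for $j$ large and uniformly in $(x_0',t_0)$, the function $(V_j+\kappa\Phi)^-$ is a subsolution with zero data in $\mathcal R$.

This function vanishes near $\{|x'-x_0'|=1\}$ and near $\{t=t_0-1\}$, because $\Phi\ge1/2$ on these sets and $V_j^-\to0$. It vanishes near $\{x_N=\eta\}$ by the choice of $\kappa$. Hence it vanishes in $\mathcal R$. Taking $x'=x_0'$ and letting $t\uparrow t_0$, we obtain

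$$V_j\ge\kappa x_N\qquad\text{for } |x'|\le1,\ 0<x_N<\eta,\ |t|\le1 .$$

Suppose that $V_j$ vanishes at a point of $\Pi\cap\{|x'|<1,\ |t|<1\}$ outside the support of the rescaled measure. At this point its tangential gradient is zero and $\partial_NV_j\ge\kappa$. For large $j$ this contradicts the boundary condition, whose right-hand side tends to zero uniformly. Fixing such a $j$ completes the proof. $\square$

## 5 Proofs of the main results.

### 5.1 Proof of Theorems 2.1 and 2.2.

By Lemma 3.1, we may take $\nu=1$.

**Lemma 5.1** *Under the assumptions of Theorem 2.1, if $u=v_j$ almost everywhere on an open set $O\subset\Sigma$, then $\mu(O)=0$.*

**Proof.** The function $w|_O$ is smooth. At a zero of finite order, some derivative of $w|_O$, possibly of order zero, vanishes and has a nonzero gradient. The zeros of finite order therefore lie in countably many smooth hypersurfaces, and are $\mu$-negligible by Lemma 3.2. By (A5), there is no zero of infinite order. $\square$

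**Proof of Theorem 2.1.** Set $Z=\Sigma\cap\operatorname{supp}\mu$. By Lemma 3.2, $\operatorname{supp}\mu=\overline Z$. Let $O$ be an open set, relatively compact in $\Sigma$, which meets $Z$. It suffices to find a nonempty open subset of $\Sigma$, contained in $O\cap Z$, on which $u$ is continuous and takes no value in $K$. The union of all such sets is then the required $\Sigma_s$.

*Step 1. Localization.* For $i<j$ set $\theta_{ij}=(c_i-c_j)/(v_j-v_i)$. In (6), the value $v_i$ is strictly better than $v_j$ when $p>\theta_{ij}$, and strictly worse when $p<\theta_{ij}$.

We examine the pairs $(i,j)$ one after the other. If $p>\theta_{ij}$ at some point of $O\cap Z$, we use lower semicontinuity to replace $O$ by a neighborhood of this point on which $p>\theta_{ij}$. At the end, $O$ still meets $Z$, and each pair is of one of two types:

$$\text{(I)}\quad p>\theta_{ij}\ \text{ on }O,\qquad\qquad \text{(II)}\quad p\le\theta_{ij}\ \text{ on }O\cap Z .$$

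*Step 2. First application of Theorem 4.1.* Consider a pair of type (II). Extend $\theta_{ij}$ to a solution $\theta$ of $-\theta_t+A\theta=0$ in $Q$ by solving a Dirichlet problem. By (A3), $\nabla\theta$ is Hölder continuous up to $\Sigma$ for $t<T$. After reversing time, $U=\theta-p$ satisfies (11), with

$$\varphi=ap-F'_y(\cdot,y),\qquad h=\partial_n\theta+b\theta-G'_y(\cdot,y).$$

Here $\varphi$ is bounded by Lemma 3.1, and $h$ is Hölder continuous.

With the notation of Lemma 3.2, the functions $U_k=\theta-p_0-\pi_k$ are continuous and decrease to $U$. They are nonnegative on $O\cap Z$, and their gradients are bounded in $L^2$. By Lemma 4.1, $U$ has property (S).

Theorem 4.1 applies at $\mu$-almost every point of $O$, simultaneously for all pairs of type (II). After shrinking $O$ around such a point, we have $p<\theta_{ij}$ on $O\setminus Z$ for all these pairs.

*Step 3. Second application of Theorem 4.1.* We claim that $O\cap Z$ has nonempty interior. We may suppose that $O\setminus Z\ne\emptyset$.

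On $O\setminus Z$, every $p-\theta_{ij}$ has a constant strict sign. The minimum in (6) is therefore attained there at a single fixed value $v_j$. For $l>j$ we have $p>\theta_{jl}$ on $O\setminus Z$, so the pair $(j,l)$ is of type (I), and $\lambda_l=0$ on the whole of $O$. Hence

$$u=v_j\ \text{ a.e. on }O\setminus Z,\qquad u\le v_j\ \text{ a.e. on }O .$$

The measure $\mu'=(v_j-u)\,dsdt$ on $O$ is nonnegative and has its support in $Z$. It is nonzero by Lemma 5.1.

The continuous function $U=y-\psi$ satisfies (11), in the original direction of time, with $b=0$, with $h=v_j-g(\cdot,y)-\partial_n\psi$, and with the measure $\mu'$. It vanishes on $\operatorname{supp}\mu'$, so it has property (S). Theorem 4.1 gives a nonempty open set $O'\subset O$ such that $y>\psi$ on $O'\setminus\operatorname{supp}\mu'$. Since $y\le\psi$, this means that $O'\subset\operatorname{supp}\mu'\subset Z$.

*Step 4. Conclusion.* Let $O'\subset O\cap Z$ be open and nonempty. There $y$ satisfies the smooth Dirichlet condition $y=\psi$. Hence $u=\partial_ny+g(\cdot,y)$ is continuous on $O'$. If $u$ took all its values on $O'$ in $K$, it would be locally constant, in contradiction with Lemma 5.1. Thus $O'\cap\{u\notin K\}$ is a nonempty open set. $\square$

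**Proof of Theorem 2.2.** For an ordinary extremal $\bar v$, the set $\Sigma_s$ is empty. This proves (i). Under the assumptions of (ii), take $\nu=1$. Since $\mu=0$, convexity, Green's formula and (6) give, for every ordinary control $v$,

$$J(y_v,v)-J(\bar y,\bar v)\ge\int_\Sigma\big(c(\cdot,v)-c(\cdot,\bar v)+p(v-\bar v)\big)\ge0 .$$

So a solution of $(P)$ solves the problem without state constraint. The converse implication is immediate. $\square$

**Remark 5.1.** Theorem 2.2(i) extends to unbounded controls. Let $K\subset[0,\infty[$ be closed, discrete and unbounded, with $0\in K$, and take controls in $L^\sigma(\Sigma)$, $\sigma>N+1$, as in [23]. Suppose that $c(s,t,v)/v\to+\infty$ uniformly, and that (A1)–(A5) hold for every finite subset of $K$ containing $0$. The proof of Lemma 3.1 is unchanged, because $ku$ is nonnegative and (8) holds for boundary data in $L^\sigma(\Sigma)$. Thus $\nu>0$ and $p$ is bounded. By (6), every ordinary extremal is bounded, and the finite case gives $\mu=0$.

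### 5.2 Proof of Proposition 2.1.

(i) Suppose that $X\in\Gamma\times[1/n,T-1/n]$ and that $u$ equals some $v_j$ on $\Delta_{1/n}(X)$. The states are uniformly bounded, so local regularity gives $|\partial_t^ky(X)|\le M_{k,n}$ for all $k\ge1$. These constants depend only on (1) and on $K$.

Let $\mathcal D_n$ be the set of $\psi\in C^\infty(\overline Q)$ for which there is $X\in\overline\Sigma$ with $|\partial_t^k\psi(X)|\le M_{k,n}$ for all $k\ge1$. If some $\psi+\gamma$ is degenerate, then $\psi\in\bigcup_n\mathcal D_n$. Each $\mathcal D_n$ is closed, by compactness of $\overline\Sigma$.

To see that $\mathcal D_n$ has empty interior, we argue as for nowhere analytic functions [22]. As $\omega\to\infty$, the function $\omega^{-k-1/2}\sin\omega t$ tends to zero in $C^k$. At every point, one of its derivatives of order $k+1$ or $k+2$ has modulus at least $\omega^{1/2}/2$. Adding it to a given $\psi$, with $\omega$ large, gives a function outside $\mathcal D_n$.

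(ii) Assumption (A4) is clear. Suppose that $y\le\gamma$, that $u=v_j$ near $X=(x_0,t_0)$, and that $(y-\gamma)|_\Sigma$ vanishes to infinite order at $X$. By the Cauchy–Kovalevskaya theorem, there is a harmonic function $Y$ in a neighborhood of $\Gamma$, with $Y=\gamma$ and $\partial_nY=v_j-g(\gamma)$ on $\Gamma$.

Near $X$, the function $q=y-Y$ is caloric and satisfies $\partial_nq+\beta q=0$ with $\beta$ smooth. Its Cauchy data vanish to infinite order at $X$. By the equation, so does $q$.

Multiplication by a smooth positive function turns the Robin condition into a Neumann condition. Even reflection in normal coordinates then gives a function $\tilde q$ with $|P\tilde q|\le C(|\tilde q|+|\nabla\tilde q|)$, where $P$ is parabolic with Lipschitz principal coefficients. For such a function, infinite order vanishing of $\tilde q(\cdot,t_0)$ at a point implies that $\tilde q(\cdot,t_0)$ vanishes near this point [13, Theorem 2]. Hence $y(\cdot,t_0)=Y$ near $x_0$.

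The function $y(\cdot,t_0)$ is analytic in $\Omega$, and an inner collar of $\Gamma$ is connected. It follows that $y(\cdot,t_0)$ equals $Y$ in this collar and is harmonic in $\Omega$. Its boundary values are $\gamma$, so $y(\cdot,t_0)\equiv\gamma$. This contradicts $w>0$ in $\Omega$. $\square$

### 5.3 Proof of Theorem 2.3.

By the density of ordinary controls, every relaxed control whose state satisfies $y<\psi+\gamma$ on $\overline Q$ has a cost at least $\mathcal V(\gamma)$.

(i) Let $\gamma$ range over a compact subinterval of $I$. By (4), the state $y^0$ of $v\equiv0$ satisfies $y^0\le\psi+\gamma-2\kappa_0$ for some $\kappa_0>0$. Let $M$ bound $|f'_y|$ and $|g'_y|$ on the range of all states. Denote by $z_v^\pm$ the solution of

$$z_t+Az\pm Mz=0,\qquad \partial_nz\pm Mz=v,\qquad z(0)=0 .$$

For $0\le v\le v_m$, both $z_v^+(x,t)$ and $z_v^-(x,t)$ are positive exactly when $v$ is not zero on $\Gamma\times]0,t[$. By weak star compactness, there is $\kappa_1>0$ such that $z_v^-(X)\ge\kappa_0$ implies $z_v^+(X)\ge\kappa_1$.

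Let $v$ be feasible for $(P_\gamma)$, with state $y$. Let $y_\rho$ be the state of the relaxed control which gives weight $1-\rho$ to $v$ and weight $\rho$ to $0$. By comparison,

$$y-y^0\le z_v^-,\qquad y-y_\rho\ge\rho z_v^+\ge0 .$$

At a point where $y\ge\psi+\gamma-\kappa_0$, we thus have $y-y_\rho\ge\rho\kappa_1$. Hence $y_\rho\le\psi+\gamma-\min(\kappa_0,\rho\kappa_1)$ on $\overline Q$, while the cost changes by at most $C\rho$. This gives $\mathcal V(\gamma-\varepsilon)\le\mathcal V(\gamma)+C\varepsilon$ for small $\varepsilon$, uniformly in $\gamma$. Since $\mathcal V$ is nonincreasing, (i) follows.

For (ii) we need a separation lemma. Let $\bar\lambda$ be a feasible relaxed control with nonempty contact set $\mathcal K$. For a relaxed control $\lambda$, put $\lambda^\rho=(1-\rho)\bar\lambda+\rho\lambda$. Let $z_\lambda\in C(\overline Q)$ and $\Delta J(\lambda)$ be the derivatives at $\rho=0$ of its state and of its cost. Both are affine in $\lambda$. Set $e(\lambda)=-\max_{\mathcal K}z_\lambda$. If $0<e'<e(\lambda)$, then for small $\rho>0$ the state of $\lambda^\rho$ satisfies

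$$y<\psi-\rho e'\quad\text{on }\overline Q. \tag{18}$$

**Lemma 5.2** *Let $\ell\ge0$, and suppose that $\Delta J(\lambda)\ge\ell e(\lambda)$ whenever $e(\lambda)>0$. Then $\bar\lambda$ is an extremal, with multipliers such that $\mu(\mathcal K)\ge\ell\nu$.*

**Proof.** In $\mathbb R\times C(\mathcal K)$, the convex set $\{(\Delta J(\lambda),z_\lambda)\}$ contains the origin. It does not meet the open convex cone

$$\{(\sigma,\zeta)\mid\max\zeta<0,\ \sigma+\ell\max\zeta<0\}.$$

There is therefore a nonzero functional $(\nu,\mu)$ which is nonnegative on the set and nonpositive on the cone. The second property gives $\nu\ge0$, $\mu\ge0$ and $\mu(\mathcal K)\ge\ell\nu$. By Green's formula, the first reads

$$\int_\Sigma\sum_j(\lambda_j-\bar\lambda_j)(\nu c_j+pv_j)\ge0\qquad\text{for every }\lambda,$$

which is equivalent to (6). $\square$

(ii) We may take $\gamma=0$. Suppose that $(P_0)$ has a solution, and that

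$$\limsup_{\varepsilon\downarrow0}\frac{\mathcal V(-\varepsilon)-\mathcal V(0)}\varepsilon\ge\ell>0 .$$

The contact set of the solution is then nonempty. If $0<e'<e(\lambda)$, inequality (18) gives

$$\mathcal V(-\rho e')\le\mathcal V(0)+\rho\,\Delta J(\lambda)+o(\rho).$$

Hence $\Delta J(\lambda)\ge\ell e'$. Lemma 5.2 provides multipliers with $\mu\ne0$, in contradiction with Theorem 2.2(i). The last assertion follows, because $\mathcal V$ is the integral of its derivative. $\square$

### 5.4 Proof of Theorem 2.4.

The control $v\equiv0$ is feasible, so an optimal relaxed control exists by compactness. Every such control is an extremal. This follows from (18) and Lemma 5.2 with $\ell=0$, or directly if the contact set is empty. By Lemma 3.1 we may take $\nu=1$.

*Step 1. Time regularity of the adjoint state.* Let $|\xi|\le1$ on $\Sigma$, and let $z$ solve $z_t+Az=0$, $\partial_nz=\xi$, with $z=0$ for $t\le0$. The Neumann heat kernel and its time derivative have integrals over $\Gamma$, in absolute value, of order $t^{-1/2}$ and $t^{-3/2}$. Hence $|z(x,t)-z(x,t-\tau)|\le C\tau^{1/2}$.

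Move the terms of order zero in (5) to the right-hand side, and apply Green's formula to $z(\cdot,\cdot-\tau)-z$. Taking the supremum over $\xi$, we obtain

$$\int_0^{T-\tau}\!\!\int_\Gamma|p(s,t+\tau)-p(s,t)|\,dsdt\le C\tau^{1/2}.$$

Let $\beta<1/2$ be the exponent in the definition of roughness. The function

$$P(s,t)=\sum_{k\ge0}2^{k(1+\beta)}\int_{\{t'\in]0,T[\,:\,|t'-t|<2^{-k}\}}|p(s,t')-p(s,t)|\,dt'$$

is therefore integrable on $\Sigma$. Comparing $p(s,t)$ and $p(s,t')$ with the mean of $p(s,\cdot)$ between $t$ and $t'$, we get

$$|p(s,t)-p(s,t')|\le C|t-t'|^\beta\big(P(s,t)+P(s,t')\big)\qquad\text{for }|t-t'|<1 . \tag{19}$$

*Step 2. The control is ordinary.* Otherwise two values attain the minimum in (6) on a set of positive measure. Then $R=\theta_{ij}-p$ on such a set, where $\theta_{ij}$ is formed with the unperturbed cost. We may suppose that $P$ is bounded on this set. By Fubini's theorem, (A3) and (19), the function $R$ is $\beta$-Hölder on a set of times of positive measure. This contradicts roughness.

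*Step 3. Rough functions.* Let $\beta_0\in]0,1/2[$, let $B$ be a large integer, and set

$$R(t)=\sum_{n\ge0}B^{-n\beta_0}\operatorname{dist}(B^nt,\mathbb Z).$$

Then $R\in C^{\beta_0}([0,T])$. For every large $n$, a given set of positive measure fills more than half of some interval, of length $B^{-n}/2$, on which the $n$-th term is affine. It thus contains two points $t,t'$ of this interval with $|t-t'|\ge B^{-n}/8$.

Between these points, the $n$-th term varies by at least $B^{-n\beta_0}/8$. The other terms vary altogether by at most

$$\tfrac12B^{-n\beta_0}\sum_{k\ge1}\big(B^{-k(1-\beta_0)}+B^{-k\beta_0}\big)\le\tfrac1{16}B^{-n\beta_0},$$

provided that $B$ is large enough. So $R$ is not $\beta$-Hölder on the given set for any $\beta>\beta_0$. Every nonzero multiple of $R$ is therefore rough. $\square$

## References

[1] H. W. Alt, L. A. Caffarelli, A. Friedman, Variational Problems with Two Phases and their Free Boundaries, Trans. Amer. Math. Soc., Vol. 282 (1984), p. 431-461.

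[2] I. Athanasopoulos, L. A. Caffarelli, S. Salsa, The Structure of the Free Boundary for Lower Dimensional Obstacle Problems, Amer. J. Math., Vol. 130 (2008), p. 485-498.

[3] J. F. Bonnans, E. Casas, An Extension of Pontryagin's Principle for State-Constrained Optimal Control of Semilinear Elliptic Equations and Variational Inequalities, SIAM J. Control Optim., Vol. 33 (1995), p. 274-298.

[4] L. A. Caffarelli, A Monotonicity Formula for Heat Functions in Disjoint Domains, in "Boundary Value Problems for Partial Differential Equations and Applications", Masson, Paris, 1993, p. 53-60.

[5] L. A. Caffarelli, D. Jerison, C. E. Kenig, Some New Monotonicity Theorems with Applications to Free Boundary Problems, Ann. of Math., Vol. 155 (2002), p. 369-404.

[6] L. A. Caffarelli, C. E. Kenig, Gradient Estimates for Variable Coefficient Parabolic Equations and Singular Perturbation Problems, Amer. J. Math., Vol. 120 (1998), p. 391-439.

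[7] E. Casas, Pontryagin's Principle for State-Constrained Boundary Control Problems of Semilinear Parabolic Equations, SIAM J. Control Optim., Vol. 35 (1997), p. 1297-1327.

[8] E. Casas, M. Mateos, B. Vexler, New Regularity Results and Improved Error Estimates for Optimal Control Problems with State Constraints, ESAIM Control Optim. Calc. Var., Vol. 20 (2014), p. 803-822.

[9] C. Christof, A Bang-Bang Solution with Infinitely Many Switching Points for a Parabolic Boundary Control Problem with Terminal Observation, arXiv:2506.12768, 2025.

[10] C. Christof, B. Vexler, New Regularity Results and Finite Element Error Estimates for a Class of Parabolic Optimal Control Problems with Pointwise State Constraints, ESAIM Control Optim. Calc. Var., Vol. 27 (2021), article 4.

[11] D. De Silva, O. Savin, A Short Proof of Boundary Harnack Principle, J. Differential Equations, Vol. 269 (2020), p. 2419-2429.

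[12] A. Ehrhard, Inégalités isopérimétriques et intégrales de Dirichlet gaussiennes, Ann. Sci. École Norm. Sup., Vol. 17 (1984), p. 317-332.

[13] L. Escauriaza, F. J. Fernández, S. Vessella, Doubling Properties of Caloric Functions, Appl. Anal., Vol. 85 (2006), p. 205-223; theorem numbering as in arXiv:math/0611462.

[14] S. Friedland, W. K. Hayman, Eigenvalue Inequalities for the Dirichlet Problem on Spheres and the Growth of Subharmonic Functions, Comment. Math. Helv., Vol. 51 (1976), p. 133-161.

[15] K. Glashoff, N. Weck, Boundary Control of Parabolic Differential Equations in Arbitrary Dimensions: Supremum-Norm Problems, SIAM J. Control Optim., Vol. 14 (1976), p. 662-681.

[16] F. M. Hante, S. Sager, Relaxation Methods for Mixed-Integer Optimal Control of Partial Differential Equations, Comput. Optim. Appl., Vol. 55 (2013), p. 197-225.

[17] R. F. Hartl, S. P. Sethi, R. G. Vickson, A Survey of the Maximum Principles for Optimal Control Problems with State Constraints, SIAM Rev., Vol. 37 (1995), p. 181-218.

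[18] B. Hu, J. Yong, Pontryagin Maximum Principle for Semilinear and Quasilinear Parabolic Equations with Pointwise State Constraints, SIAM J. Control Optim., Vol. 33 (1995), p. 1857-1880.

[19] S. Itô, "Diffusion Equations", Amer. Math. Soc., Providence, 1992.

[20] N. S. Landkof, "Foundations of Modern Potential Theory", Springer-Verlag, Berlin, 1972.

[21] G. M. Lieberman, "Second Order Parabolic Differential Equations", World Scientific, Singapore, 1996.

[22] D. Morgenstern, Unendlich oft differenzierbare nicht-analytische Funktionen, Math. Nachr., Vol. 12 (1954), p. 74.

[23] J. P. Raymond, H. Zidani, Pontryagin's Principle for State-Constrained Control Problems Governed by Parabolic Equations with Unbounded Controls, SIAM J. Control Optim., Vol. 36 (1998), p. 1853-1879.

[24] F. Tröltzsch, "Optimality Conditions for Parabolic Control Problems and Applications", Teubner, Leipzig, 1984.
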